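# A Short Proof of the Global Joint Lower Bound in Zeroth-Order Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much machinery does it take to show that smooth stochastic nonconvex optimization on $\mathbb R^d$ needs $\Omega(d\epsilon^{-4})$ function values? Xia and Yuan proved this bound using a corrected zero-chain, an infinite series of Gaussian tensors, chaining, and a logarithmic Sobolev inequality. We give an elementary proof with the same oracle, parameter range, and rate. Each hidden direction is the average of independent Gaussian vectors, one per sample function, and with high probability each query reveals just one linear measurement of one of them. The bound then follows from a trace estimate and a union bound. The Goldstein and exact-value bounds follow from the same construction.

## 1 Introduction

A standard goal in smooth nonconvex optimization is to find a point $X\in\mathbb R^d$ with $\|\nabla f(X)\|\le\epsilon$. In the stochastic zeroth-order setting, $f$ is an average of sample functions, and the algorithm sees only their values. It may evaluate the same sample at many points. The cost grows with both $d$ and $1/\epsilon$, and a joint lower bound must show that these two effects multiply.

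**Upper bounds.** Ghadimi and Lan [GL13] obtained the rate $O(d\epsilon^{-4})$ for smooth stochastic problems. For Goldstein $(\delta,\epsilon)$-stationarity, Kornowski and Shamir [KS24] obtained $O(d\delta^{-1}\epsilon^{-3})$ and raised the question of joint optimality.

**From separate bounds to the global joint bound.** Duchi et al. [DJWW15] proved a linear dimension cost for convex problems. Carmon et al. [CDHS20] and Arjevani et al. [ACD+23] proved accuracy costs of $\epsilon^{-2}$ and $\epsilon^{-4}$ for exact and stochastic gradients. Zhang et al. [ZWZ+26] obtained the product $d\epsilon^{-4}$ on a ball, with an objective that is unbounded below on $\mathbb R^d$. Xia and Yuan [XY26] then proved it for unrestricted queries and a global objective gap. Theirs is the only earlier proof of the global theorem that we know of.

**A shorter proof.** We reprove the main theorem of [XY26] by making three changes.

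1. Progress is stored in separate coordinate blocks, each with its own hidden key. Unwanted stationary points are excluded by applying one elementary lemma twice.
2. Until the current hidden direction is located, the objective is affine in that direction. No nonlinear random field is needed to mask it.
3. The hidden direction is defined as the average of the vectors carried by the samples. The finite family therefore has exactly the intended mean.

Several ideas come from earlier work. From [XY26] we take the separation of a workspace from the progress variables, and the gate that withholds information until a workspace target is found. From [ZWZ+26] we take cut-off linear terms with Gaussian coefficients, and their analysis by a posterior small-ball bound. Both papers compare the true run with a truncated one, as in [WS16, CDHS20]. A smooth progress indicator localizes the noise in [ACD+23]. In a first-order setting, Peng, Tang and Jia [PTJ26a] also give each stage a coordinate block and hide its direction as an average over components. We use no lemma from these papers.

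**Organization.** Section 2 states the results, and Section 3 proves the main theorem. Section 4 derives the corollaries, and Section 5 lists open problems. Appendix A checks the derivatives of four elementary functions.

## 2 Oracle Model and Main Results

We use the model of [XY26]. An instance is a finite family $(f_\xi)_{\xi\in\Xi}$ of functions on $\mathbb R^d$, with mean $f$, such that

$$
f(0)-\inf f\le\Delta,\qquad \operatorname{Lip}(\nabla f)\le H,\qquad \frac1{|\Xi|}\sum_{\xi\in\Xi}\operatorname{Lip}(f_\xi)^2\le L_0^2. \tag{1}
$$

A query is any pair $(\xi,X)\in\Xi\times\mathbb R^d$, and its reply is $f_\xi(X)$. An algorithm consists of a random seed and measurable rules, defined for all reply sequences, that choose the next query or an output $\widehat X\in\mathbb R^d$. Labels may be reused, and the output need not have been queried. Fresh samples are simulated by drawing uniform labels.

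A task *requires $N$ queries* if every algorithm that succeeds with probability at least $2/3$ on every instance makes at least $N$ queries in expectation on some instance.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\mathbb B_r$ for the closed ball of radius $r$ about the origin. Put $B=\min\{\Delta H,L_0^2\}$.

**Theorem 2.1 (Global stochastic lower bound; [XY26, Theorem 2.1]).** *There are universal constants $c,C,c_0>0$ with the following property. If*

$$
\epsilon^2\le c_0B,\qquad d\ge C\frac{B}{\epsilon^2}\log\Big(2+\frac{BL_0^2}{\epsilon^4}\Big), \tag{2}
$$

*then finding $\widehat X$ with $\|\nabla f(\widehat X)\|\le\epsilon$ under (1) requires $c\,dL_0^2B/\epsilon^4$ queries.*

Our proof gives $C=150$. Its hard families have at most $L_0^2/\epsilon^2$ members, each of which is $L_0$-Lipschitz. It also recovers two further results of [XY26].

**Corollary 2.2 (Exact values).** *If $\epsilon^2\le c_0B$ and $d\ge C(B/\epsilon^2)\log(2+B/\epsilon^2)$, then the same task with $|\Xi|=1$ requires $c\,dB/\epsilon^2$ queries.*

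A point $X$ is *Goldstein $(\delta,\epsilon)$-stationary* if the convex hull of the Clarke subgradients of $f$ on $X+\mathbb B_\delta$ is within distance $\epsilon$ of zero.

**Corollary 2.3 (Goldstein stationarity).** *Drop the smoothness condition from (1) and replace $B$ by $B_G=\min\{\Delta\epsilon/\delta,L_0^2\}$. With adjusted universal constants, Theorem 2.1 and Corollary 2.2 hold for finding a Goldstein $(\delta,\epsilon)$-stationary point.*

### 2.1 Comparison of the proofs

| Step | Xia and Yuan | This paper |
|---|---|---|
| Forcing all stages | Rotated zero-chain with radial compression and gate correction | One key per coordinate block |
| Dependence on the current target | Nonlinear, masked by a Gaussian tensor series | Affine |
| Exact finite mean | Antithetic pairs with a hidden pairing | Holds by definition |
| Sample Lipschitz bound | Gaussian chaining | Disjoint supports |
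| Cost of one stage | Fisher information and spherical log-Sobolev | Trace of a covariance |
| Adding the costs | Random stage lengths and a count of fast stages | Fixed schedule and a union bound |

The separate gap-amplification theorems of [XY26] are not treated here.

### 2.2 Proof overview

There are $T\asymp B/\epsilon^2$ stages and $M\asymp L_0^2/\epsilon^2$ samples. A point consists of a workspace $x$ and memory blocks $z_1,\dots,z_T$. Stage $k$ has a *target* $v_k$ in the workspace and a *key* $u_k$ in block $k$.

If block $k$ is the first that does not hold its key, the objective pulls $x$ toward $v_k$. Once $x$ is near $v_k$, it pulls $z_k$ toward $u_k$. Hence the gradient is small only when every block holds its key.

The target $v_k$ is the average of $M$ independent Gaussian *shares*, one per sample. Locating it takes a constant fraction of their $\Theta(dM)$ coordinates, and a query reveals at most one. The total cost is therefore $\Omega(T\cdot dM)$.

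## 3 Construction and Proof of the Joint Bound

Fix integers $T,M\ge1$ and a dimension

$$
d\ge150\,T\log(2+TM). \tag{3}
$$

Put $b=\lfloor d/(2T)\rfloor$ and $m=d-Tb$, so that $m\ge d/2\ge b$. Write $X=(x,z)$, where $x\in\mathbb R^m$ and $z=(z_1,\dots,z_T)\in(\mathbb R^b)^T$. We work with gradient tolerance $1$ and rescale at the end.

### 3.1 Geometry and stage isolation

**Key idea.** A linear tilt moves the minimum of a known well to a hidden vector, while each value reveals only one inner product with that vector. We use this device for both targets and keys.

**Four profiles.** For a nonempty closed convex set $K$, define the cutoff

$$
\chi_K(y)=\big(1-\operatorname{dist}(y,K)^2\big)_+^2,
$$

and abbreviate $\chi_r=\chi_{\mathbb B_r}$. With $R=200$, define a well (the Huber function), a bump, and a tilt:

$$
h(y)=\tfrac12\|y\|^2-\tfrac12\operatorname{dist}(y,\mathbb B_R)^2,\qquad
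\omega(y)=\chi_0(y/4),\qquad
\ell_v(y)=64R+\chi_1(y/R)\langle v,y\rangle .
$$

For a $C^1$ function $g$, let $\|g\|_*=\max\{\sup|g|,\operatorname{Lip}(g),\operatorname{Lip}(\nabla g)\}$. The product rule gives $\|g_1g_2\|_*\le4\|g_1\|_*\|g_2\|_*$. In every dimension the profiles are $C^1$ and have the following properties (Appendix A).

- **(P1)** $0\le\chi_K\le1$ and $\|\chi_K\|_*\le8$. The cutoff equals $1$ on $K$ and $0$ at distance at least $1$ from $K$.
- **(P2)** $h\ge0=h(0)$, and $\nabla h$ is the projection onto $\mathbb B_R$.
- **(P3)** $\omega\ge0$ and $\|\omega\|_*\le1$. Also $\omega(y)=0$ for $\|y\|\ge4$, and $\|\nabla\omega(y)\|>1/5$ for $1\le\|y\|\le3$.
- **(P4)** $\nabla\ell_v=v$ on $\mathbb B_R$, $\operatorname{Lip}(\ell_v)\le5\|v\|$, and $\|\ell_v\|_*\le2R(32+\|v\|)$. If $\|v\|\le32$, then $\ell_v\ge0$.

**The sample functions.** The data of stage $k$ are a key $u_k\in\mathbb R^b$ and shares $v_{1k},\dots,v_{Mk}\in\mathbb R^m$. Its target is $v_k=M^{-1}\sum_jv_{jk}$. Put $r_k=\|z_k-u_k\|$, and define the convex sets and selectors

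$$
K_k=\{z:\ r_i\le1\text{ for all }i<k\},\qquad
\pi_k(z)=\chi_{K_k}(z)\,\big[1-\chi_2(z_k-u_k)\big].
$$

By (P1),

$$
\begin{aligned}
\pi_k(z)\ne0\quad&\Longrightarrow\quad r_i<2\ \ (i<k)\ \text{ and }\ r_k>2,\\
\pi_k(z)=1\quad&\Longleftarrow\quad r_i\le1\ \ (i<k)\ \text{ and }\ r_k\ge3 .
\end{aligned} \tag{4}
$$

In particular, at most one selector is nonzero at any point. For $j=1,\dots,M$, define

$$
\begin{aligned}
E_{jk}(x,z)&=\pi_k(z)\,\big[\ell_{v_{jk}}(x)+\chi_1(x-v_k)\,\ell_{u_k}(z_k)\big],\\
F_j(x,z)&=h(x)+\sum_{k=1}^T\big[h(z_k)-A\,\omega(z_k-u_k)\big]-\sum_{k=1}^TE_{jk}(x,z).
\end{aligned} \tag{5}
$$

The universal constant $A>0$ is fixed in Section 3.2. Since $\ell_v$ is affine in $v$, the mean $F=M^{-1}\sum_jF_j$ is given by the same formula with $v_{jk}$ replaced by $v_k$. We write $E_k$ for its coupling terms.

**Stage isolation.** Call a point *$k$-clear* if

$$
\|x-v_k\|>4\quad\text{and}\quad r_i>4\ \text{ for all }i\ge k .
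$$

At such a point, the gate $\chi_1(x-v_k)$ vanishes, as do the bumps $\omega(z_i-u_i)$ with $i\ge k$. Also $\pi_k=\chi_{K_k}$, and $\pi_i=0$ for $i>k$ by (4). Thus $F_j$ agrees at every $k$-clear point with

$$
F_j^{(k)}(x,z)=h(x)+\sum_{i=1}^Th(z_i)-\sum_{i<k}\big[A\,\omega(z_i-u_i)+E_{ji}(x,z)\big]-\chi_{K_k}(z)\,\ell_{v_{jk}}(x). \tag{6}
$$

At any query, the value (6) is determined by the data of stages $1,\dots,k-1$ and the single number $\langle v_{jk},x\rangle$.

### 3.2 Global regularity and stationarity

**Key idea.** Only one coupling term is active at a time, so their sum has a bounded gradient. A large $A$ then excludes small gradients wherever a selector is changing.

Call the data *regular* if, for all $j$ and $k$,

$$
\|u_k\|\le32,\qquad\|v_k\|\le32,\qquad\|v_{jk}\|\le32\sqrt M. \tag{7}
$$

Assume this throughout the subsection. By (P1), (P4) and the product rule, $\|E_k\|_*=O(1)$ and $\|E_{jk}\|_*=O(\sqrt M)$, with universal constants.

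Since $\pi_k\ge0$, its gradient vanishes wherever $\pi_k=0$. At such points $E_k$, $E_{jk}$ and their gradients vanish too. Comparing values or gradients at two points therefore involves at most two indices $k$. Hence, for a universal $C_1$ that does not depend on $A$,

$$
\Big\|\sum_kE_k\Big\|_*\le C_1,\qquad\Big\|\sum_kE_{jk}\Big\|_*\le C_1\sqrt M. \tag{8}
$$

Fix $A=5(R+C_1+1)$.

The rest of (5) is a sum of $T+1$ functions of disjoint coordinate blocks. By (P2) and (P3), its gradient has norm at most $(R+A)\sqrt{T+1}$ and is $(1+A)$-Lipschitz. Its value is at most $0$ at the origin and at least $-AT$ everywhere. Together with (8), this gives a universal $\Lambda\ge1$ such that

$$
F(0)-\inf F\le\Lambda T,\qquad\operatorname{Lip}(\nabla F)\le\Lambda,\qquad\operatorname{Lip}(F_j)\le\Lambda\sqrt{\max\{T,M\}}. \tag{9}
$$

**Lemma 3.1 (Tilted well).** *Let $\|v\|\le32$, $t\ge0$ and $g\in\{\chi_1,\omega\}$. Put*

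$$
W(y)=h(y)-\ell_v(y)-t\,g(y-v).
$$

*If $\|\nabla W(y)\|\le1$, then $\|y-v\|\le1$.*

*Proof.* If $\|y\|>R$, the last term vanishes near $y$, so $\|\nabla W(y)\|\ge R-5\cdot32>1$. Hence $\|y\|\le R$, and $\nabla W(y)=(y-v)-t\nabla g(y-v)$. Since $g$ is radial and nonincreasing, this equals $(1+s)(y-v)$ for some $s\ge0$. ∎

**Lemma 3.2 (Stationary certificate).** *For regular data, $\|\nabla F(x,z)\|\le1$ implies $r_k<1$ for every $k$.*

*Proof.* If $1\le r_k\le3$ for some $k$, then (P2), (P3) and (8) give

$$
\|\nabla_{z_k}F\|>A/5-R-C_1=1.
$$

So every $r_k$ is below $1$ or above $3$. Suppose some $r_k>3$, and take the first such $k$. By (4), $\pi_k$ is identically $1$ near $z$, and the other selectors vanish there. Up to terms involving neither $x$ nor $z_k$, the function $F$ is then locally equal to

$$
h(x)-\ell_{v_k}(x)-\chi_1(x-v_k)\,\ell_{u_k}(z_k)+h(z_k)-A\,\omega(z_k-u_k).
$$

Apply Lemma 3.1 in the variable $x$, with $v=v_k$, $g=\chi_1$ and $t=\ell_{u_k}(z_k)\ge0$. It gives $\|x-v_k\|\le1$, so $\chi_1(x-v_k)=1$.

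Now apply it in the variable $z_k$, with $v=u_k$, $g=\omega$ and $t=A$. It gives $r_k\le1$, a contradiction. ∎

### 3.3 Information under sample reuse

**Key idea.** The shares of one stage have $Mm$ independent Gaussian coordinates. After half of them have been measured, their average still has half of its variance.

**Lemma 3.3 (Locating an average).** *Let $w_1,\dots,w_M$ be independent with law $\mathcal N(0,\frac{256M}{m}I_m)$, and let $\bar w$ be their average. A deterministic procedure adaptively chooses $q\le Mm/2$ pairs $(j,a)$, observes $\langle w_j,a\rangle$ for each, and outputs $\widehat w$. Then*

$$
\mathbb P\big(\|\bar w-\widehat w\|\le4\big)\le e^{-m/4}.
$$

*Proof.* Write $w_j=16\sqrt{M/m}\,G_j$ with $G_j$ standard Gaussian. Put $G=M^{-1/2}\sum_jG_j$ and $\widehat G=\sqrt m\,\widehat w/16$. The event in question is $\|G-\widehat G\|^2\le m/16$.

Given the replies so far, the $G_j$ are independent Gaussians. The covariance $Q_j$ of $G_j$ is the projector onto the orthogonal complement of the vectors $a$ used with label $j$. This follows by induction. Given the past, the next pair $(j,a)$ is fixed, and $G_j$ is a known vector plus a standard Gaussian $\zeta$ on the range of $Q_j$. The reply reveals exactly $\langle\zeta,Q_ja\rangle$. The component of $\zeta$ orthogonal to $Q_ja$, together with the other $G_i$, is independent of that number.

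Now condition on all replies. Then $\widehat G$ is fixed, and $G$ is Gaussian with covariance $M^{-1}\sum_jQ_j$. Its eigenvalues satisfy

$$
0\le\lambda_i\le1,\qquad\sum_{i=1}^m\lambda_i\ge\frac{Mm-q}{M}\ge\frac m2 .
$$

A scalar Gaussian $Y$ with any mean and variance $\lambda\in[0,1]$ satisfies

$$
\mathbb E\,e^{-3Y^2/2}\le(1+3\lambda)^{-1/2}\le2^{-\lambda}.
$$

The first inequality is a Gaussian integral, and the second is the convexity bound $4^\lambda\le1+3\lambda$. Apply this to the independent coordinates of $G-\widehat G$ in an eigenbasis. By Markov's inequality, the conditional probability of the event is at most $e^{3m/32}\,2^{-m/2}\le e^{-m/4}$. ∎

### 3.4 Sequential query complexity

Draw all keys and shares independently, with

$$
u_k\sim\mathcal N\Big(0,\frac{256}{b}I_b\Big),\qquad v_{jk}\sim\mathcal N\Big(0,\frac{256M}{m}I_m\Big). \tag{10}
$$

Lemma 3.3, with one vector, dimension $b$ and no measurements, gives

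$$
\mathbb P(\|u_k-y\|\le4)\le e^{-b/4}\qquad\text{for every fixed }y\in\mathbb R^b. \tag{11}
$$

Put $n=\lceil Mm/2\rceil$.

**Lemma 3.4 (The last key stays hidden).** *Run any algorithm on $F_1,\dots,F_M$ with data drawn from (10). The probability that it stops after fewer than $Tn$ queries with an output satisfying $r_T\le4$ is at most*

$$
p_1=Tn(T+1)e^{-b/4}.
$$

*Proof.* Fix the seed. Truncate long runs and pad short runs with ignored queries, so that there are exactly $Tn-1$ queries followed by an output. Divide these $Tn$ points into $T$ consecutive groups of $n$. Consider the *simulated run*, in which a query with label $j$ in group $k$ is answered by $F_j^{(k)}$.

Condition on the data of stages $1,\dots,k-1$. This fixes the simulated run before group $k$. By (6), each reply in group $k$ is determined by one linear measurement of one of the shares $v_{1k},\dots,v_{Mk}$. Each point of the group is chosen after at most $n-1\le Mm/2$ such measurements, and it is independent of $u_k,\dots,u_T$. By Lemma 3.3 and (11), it fails to be $k$-clear with probability at most

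$$
e^{-m/4}+Te^{-b/4}\le(T+1)e^{-b/4}.
$$

Thus, with probability at least $1-p_1$, every simulated point is clear for its own group. In that case every simulated reply equals the true value of the queried sample. By induction on the queries, the true run equals the simulated run. Its output is then $T$-clear, so $r_T>4$. ∎

**Expected cost.** A standard Gaussian $G\in\mathbb R^s$ satisfies

$$
\mathbb P(\|G\|^2>4s)\le e^{-s}\,\mathbb E e^{\|G\|^2/4}=e^{-s}2^{s/2}\le e^{-s/2}.
$$

Since $v_k\sim\mathcal N(0,\frac{256}{m}I_m)$ and $m\ge b$, a union bound shows that (7) fails with probability at most $p_2=3TMe^{-b/2}$.

Put $L=\log(2+TM)\ge\log3$. Condition (3) gives $b\ge75L-1\ge72L$. Using $n\le Md\le4MTb$ and $b\le8e^{b/8}$, we obtain

$$
p_1+p_2\le11\,T^3Mb\,e^{-b/4}\le88\,T^3Me^{-b/8}\le\frac{88\,T^3M}{(2+TM)^9}\le\frac{88}{3^6}<\frac16 .
$$

Suppose an algorithm finds a point with $\|\nabla F\|\le1$ with probability at least $2/3$ for all regular data. Let $N$ be its number of queries. By Lemma 3.2, a successful output on regular data has $r_T<1$. Lemma 3.4 therefore gives

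$$
\mathbb P(\text{regular data and }N\ge Tn)\ge\tfrac23(1-p_2)-p_1>\tfrac12 .
$$

So some fixed regular data have $\mathbb P(N\ge Tn)\ge1/2$. For these data,

$$
\mathbb E N\ge\frac{Tn}2\ge\frac{dTM}8. \tag{12}
$$

**Proof of Theorem 2.1.** Take $c_0=\Lambda^{-2}$, $C=150$, and

$$
T=\Big\lfloor\frac{B}{\Lambda^2\epsilon^2}\Big\rfloor,\qquad M=\Big\lfloor\frac{L_0^2}{\Lambda^2\epsilon^2}\Big\rfloor .
$$

The first condition in (2) gives $T,M\ge1$. Since $T\le B/\epsilon^2$ and $M\le L_0^2/\epsilon^2$, the second gives (3).

Put $\rho=\Lambda\epsilon/H$ and $f_j(X)=\epsilon\rho\,F_j(X/\rho)$. For regular data, (9) yields

$$
f(0)-\inf f\le\frac{\Lambda^2\epsilon^2T}{H}\le\Delta,\qquad
\operatorname{Lip}(\nabla f)\le\frac{\epsilon\Lambda}{\rho}=H,\qquad
\operatorname{Lip}(f_j)\le\epsilon\Lambda\sqrt{\max\{T,M\}}\le L_0 .
$$

Thus (1) holds. Moreover $\nabla f(X)=\epsilon\nabla F(X/\rho)$, so an algorithm for tolerance $\epsilon$ on $f$ gives an algorithm for tolerance $1$ on $F$ with the same cost. By (12) and $\lfloor a\rfloor\ge a/2$ for $a\ge1$, its expected cost on some instance is at least

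$$
\frac{dTM}{8}\ge\frac1{32\Lambda^4}\,\frac{dL_0^2B}{\epsilon^4}.\qquad∎
$$

## 4 Exact-Value and Goldstein Consequences

**Proof of Corollary 2.2.** Repeat the last proof with the same $T$ and with $M=1$. The stated dimension condition gives (3), and (12) gives the bound $dT/8\ge dB/(16\Lambda^2\epsilon^2)$. ∎

**Proof of Corollary 2.3.** We use the standard reduction from [CMO23]. Take the smooth instances with $H=\epsilon/\delta$. Their Clarke subgradients are gradients, and all gradients on $X+\mathbb B_\delta$ lie within $\epsilon$ of $\nabla f(X)$. So do their convex combinations. A Goldstein $(\delta,\epsilon)$-stationary point therefore has $\|\nabla f(X)\|\le2\epsilon$. Apply Theorem 2.1 or Corollary 2.2 with tolerance $2\epsilon$. ∎

**Remark 4.1 (Directional derivatives).** The bounds persist if a query may ask for one directional derivative instead of a value. The set of $k$-clear points is open, so $\nabla F_j=\nabla F_j^{(k)}$ there. A directional derivative of (6) is affine in $v_{jk}$, with coefficients determined by the query and the earlier stages. Hence the proof of Lemma 3.4 is unchanged. In the regime of Corollary 2.2, this gives the randomized lower bound for gradient projections charged by rank that is left open in [PTJ26b].

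## 5 Open Problems

**Dependence on the gap.** The $T$ memory blocks contribute order $\sqrt T$ to the Lipschitz constant, which causes the cap in $B$. Xia and Yuan go beyond this cap with recursive constructions. Is there a comparably short proof of those extensions?

**Dependence on the dimension.** The memory blocks also account for the factor $T$ in (3). Logarithmic dimension suffices on a ball [ZWZ+26], and dimension seven suffices for the global first-order bound $\Omega(\epsilon^{-2})$ [ZLS26]. How small can the dimension be in Theorem 2.1?

## Appendix A. Derivatives of the Profiles

We use one textbook fact [BC17, Chapters 4 and 12]. If $\Pi_K$ is the projection onto a nonempty closed convex set $K$, then $\Pi_K$ and $p_K=\mathrm{id}-\Pi_K$ are $1$-Lipschitz, and $\nabla\frac12\operatorname{dist}(\cdot,K)^2=p_K$.

**(P1).** The chain rule gives $\nabla\chi_K=-4(1-\|p_K\|^2)_+\,p_K$. Its norm is at most $\max_{0\le t\le1}4t(1-t^2)<2$. The map $p\mapsto4(1-\|p\|^2)_+\,p$ is continuous and vanishes outside $\mathbb B_1$. Inside, its Jacobian $4(1-\|p\|^2)I-8pp^\top$ has eigenvalues in $[-8,4]$. Hence $\nabla\chi_K$ is $8$-Lipschitz.

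**(P2).** We have $\nabla h=\mathrm{id}-p_{\mathbb B_R}=\Pi_{\mathbb B_R}$. Also $h\ge0$, because $\operatorname{dist}(y,\mathbb B_R)\le\|y\|$.

**(P3).** Rescaling the bounds for $\chi_0$ gives $\|\omega\|_*\le1$. For $r=\|y\|\le4$, we have $\|\nabla\omega(y)\|=\frac r4(1-\frac{r^2}{16})$. This is concave in $r$, and it equals $15/64$ at $r=1$ and $21/64$ at $r=3$.

**(P4).** The factor $\chi_1(y/R)$ vanishes for $\|y\|\ge2R$, so $|\ell_v-64R|\le2R\|v\|$. The gradient is

$$
\nabla\ell_v(y)=\chi_1(y/R)\,v+R^{-1}\langle v,y\rangle\,(\nabla\chi_1)(y/R).
$$

It equals $v$ on $\mathbb B_R$ and vanishes for $\|y\|\ge2R$. On $\mathbb B_{2R}$, its norm is at most $(1+4)\|v\|$ and its Lipschitz constant is at most $(2+2+16)\|v\|/R$. Both bounds therefore hold globally.

## References

[ACD+23] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming* 199 (2023), 165–214.

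[BC17] H. H. Bauschke, P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer, 2017.

[CDHS20] Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming* 184 (2020), 71–120.

[CMO23] A. Cutkosky, H. Mehta, F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*, 2023.

[DJWW15] J. C. Duchi, M. I. Jordan, M. J. Wainwright, A. Wibisono. Optimal rates for zero-order convex optimization: the power of two function evaluations. *IEEE Transactions on Information Theory*, 2015.

[GL13] S. Ghadimi, G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization* 23 (2013), 2341–2368.

[KS24] G. Kornowski, O. Shamir. An algorithm with optimal dimension-dependence for zero-order nonsmooth nonconvex stochastic optimization. *JMLR* 25(122) (2024), 1–14.

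[PTJ26a] Y. Peng, Z. Tang, W. Jia. Dense weak hiding: closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045.

[PTJ26b] Y. Peng, Z. Tang, W. Jia. Lower bounds for smooth nonconvex zeroth-order optimization: the price of determinism under low curvature trace. arXiv:2610.27550.

[WS16] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

[XY26] Y. Xia, X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652.

[ZLS26] H. Zhou, C. Liu, T. Suzuki. Gradient descent is optimal for nonconvex optimization when $d\ge7$. arXiv:2612.39689.

[ZWZ+26] H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, Z. Lin. Joint lower bounds for zeroth-order nonconvex optimization on Euclidean balls. arXiv:2610.00275.
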